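# Worst-case bias of the span-rule for weighted SVM, with consequences for hyperparameter selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The span-rule predicts the leave-one-out margins of an SVM from one trained model. Sarafis, Diou and Delopoulos extended it to weighted SVM, assuming that leaving out an instance does not change the sets of in-bound and bounded support vectors. We determine how much of the rule survives without this assumption. Let $l$ be the mean size of a Poisson training sample and $\nu$ the expected number of in-bound support vectors. For bounded features and weights, we prove that: (a) when decision values have bounded mean standard deviation, the rule underestimates the test hinge loss by $O((\nu/l)^{1/3})$, in every dimension; (b) this order is attained for every $4\le\nu\le l$; (c) the classification error can be underestimated by the same order even with a constant safety margin; and (d) with no safety margin, the rule can report exactly zero for a model with three in-bound support vectors whose test error tends to one. It then prefers this model to one whose test error tends to zero. All the examples use equal weights, so they also apply to standard SVM.

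## 1 Introduction

Weighted SVM gives each training instance its own penalty $C_i$ (Lin and Wang, 2002). Choosing the penalties calls for an inexpensive estimate of the test error. The span-rule of Vapnik and Chapelle (2000) provides one. It subtracts $\alpha_pS_p^2$ from the margin of each support vector, where $\alpha_p$ is its multiplier and $S_p$ its span, and counts the results that are not positive.

Sarafis, Diou and Delopoulos (2018) carried this theory over to weighted SVM. Their Theorem 1 needs no assumption on the support vectors, but it involves the diameter of the data and counts every bounded support vector as an error. Their Theorem 2 and Corollary 1 remove both losses by assuming that the support vector sets stay fixed. In their experiments the spans almost always exist and the rule is accurate, and they conclude that it is safe to use. They also find it fastest relative to cross-validation on large training sets with few in-bound support vectors. On their MNIST tasks these make up about one per cent of the training set.

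This suggests replacing the assumption by the condition that in-bound support vectors are few. We show how far that replacement can go.

### 1.1 Contribution of this work

- Theorem 1 bounds the test hinge loss, and hence the test error, through the quantities $\alpha_pS_p^2$. It allows the support vectors to change and the spans to be empty. Its leading remainder has order $(\nu/l)^{1/3}$.
- Theorem 2 gives a matching lower bound. Already in the plane the bias can have order $l^{-1/3}$, above the usual statistical scale $l^{-1/2}$.
- Theorem 3 gives the same lower bound for the classification error with a safety margin. It also shows that the inequality of Theorem 1 cannot be reversed.
- Theorem 4 shows that the unmodified rule can be wrong by $1-o(1)$, both in estimating the error and in choosing between two values of $C$.

### 1.2 Organization

Section 2 fixes the setting and Section 3 discusses earlier results. Section 4 states the bounds on the bias, and Section 5 treats hyperparameter selection. Section 6 concludes. All proofs are in Appendix A.

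## 2 Preliminaries

### 2.1 The weighted SVM algorithm

An instance is a triple $\zeta=(x,y,C)$ with $x$ in a separable Hilbert space, $y=\pm1$ and $0<C\le\bar C$. The feature vectors lie in a ball of diameter $D$, and we put $\kappa=\bar CD^2$. On a training set $T$ of size $N$, weighted SVM chooses $f(x)=w\cdot x+b$ to minimize

$$\tfrac12\|w\|^2+\sum_iC_i\xi_i,\qquad \xi_i=(1-m_i)_+,\quad m_i=y_if(x_i).$$

If several thresholds $b$ are optimal, we take the one closest to zero. A primal and a dual solution are both optimal exactly when

$$w=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0, \tag{1}$$

$$0\le\alpha_i\le C_i,\qquad m_i<1\Rightarrow\alpha_i=C_i,\qquad m_i>1\Rightarrow\alpha_i=0. \tag{2}$$

Our results hold for every measurable choice of dual solution.

An instance is *in-bound* if $0<\alpha_i<C_i$ and *bounded* if $\alpha_i=C_i$. Let $n^*$ be the number of distinct in-bound instances. Multipliers of identical instances can always be redistributed so that at most one copy is in-bound, and then $n^*$ is the ordinary count.

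By (1), $f$ varies by at most $\kappa N/2$ over the ball. Either both classes have support vectors, or $w=0$ and $|b|\le1$. In both cases

$$|f(x)|\le1+\kappa N/2\quad\text{on the ball.} \tag{3}$$

### 2.2 The leave-one-out theorem

The training set consists of $N\sim\mathrm{Poisson}(l)$ independent instances from a distribution $P$. For a fresh instance $\zeta$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that

$$E\sum_{p}\phi(\zeta_p,T\setminus p)=l\,E\,\phi(\zeta,T) \tag{4}$$

for integrable $\phi$. We also use that a sum $\sum_p\phi(\zeta_p)$ has mean $lE\phi$ and variance $lE\|\phi\|^2$.

Write $R=P(yf(x)\le0)$ for the test error and $H=E_\zeta(1-yf(x))_+$ for the test hinge loss. Let $f^p(x)=w^p\cdot x+b^p$ be trained without instance $p$, and put $m_p^-=y_pf^p(x_p)$. By (4), leave-one-out is exactly unbiased:

$$ER=\frac1l\,E\,\#\{p:m_p^-\le0\},\qquad EH=\frac1l\,E\sum_p(1-m_p^-)_+. \tag{5}$$

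### 2.3 The span-rule

The span $S_p$ is the distance from $x_p$ to the affine hull of the other in-bound support vectors. If there are none, we set $S_p=D$. The original definition restricts the affine combinations by box constraints. These are dropped when the span-rule is computed, including in the experiments of Sarafis et al. (2018, Section 6), and we study the rule as computed.

The rule predicts $m_p^-$ by $\hat m_p=m_p-\alpha_pS_p^2$. This gives the estimates

$$t_l(\gamma)=\frac1l\,\#\{p:\hat m_p\le\gamma\},\qquad h_l=\frac1l\sum_p(1-\hat m_p)_+=\frac1l\sum_p(\xi_p+\alpha_pS_p^2).$$

The usual span-rule is $t_l=t_l(0)$. A positive $\gamma$ is a safety margin.

## 3 Related Work

The exactness results of Vapnik and Chapelle (2000) and Sarafis et al. (2018) assume fixed support vector sets, as does the related formula of Opper and Winther (2000). Their span bounds avoid this assumption by using the product of a span and the diameter. The bounds of Jaakkola and Haussler (1999), Joachims (2000) and Zhang (2003) use squared norms or radii in place of $S_p^2$. The estimate $h_l$ resembles the criterion of Wahba, Lin and Zhang (2000), with spans replacing norms.

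Wang et al. (2018) obtain the span formula, for SVM without threshold, as a case of approximate leave-one-out. Guarantees for such approximations are known for smooth objectives (Rahnama Rad and Maleki, 2020; Wilson, Kasy and Mackey, 2020). They are also known for nonsmooth penalties with Gaussian features (Auddy et al., 2024; Lin et al., 2026). The last work obtains an error of order $l^{-1/2}$ up to logarithms. These results require a smooth loss.

The closest negative result we know is due to Wilson et al. (2020). They give a fixed Lasso data set on which an approximation based on the active set differs from leave-one-out by order $1/l$. Our examples concern random samples, and the discrepancies range from $l^{-1/3}$ to $1-o(1)$.

Three ingredients below have earlier sources. Lemma 1 is a version, with threshold, of the perturbation inequality behind the bounds of Jaakkola and Haussler and of Zhang. Measuring optimism by a covariance is classical (Efron, 2004). Theorem 3 uses near-ties between random counts, familiar from the analysis of majority rules (Kearns and Ron, 1999; Nachum, Urbanke and Weinberger, 2026).

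## 4 Bias of the Span-Rule for Weighted SVM

### 4.1 A bound that allows the support vectors to change

Let $\Delta_p=m_p-m_p^-$. With fixed support vector sets, $\Delta_p=\alpha_pS_p^2$. In general we have the following.

**Lemma 1** *For every training set and every $p$, $\Delta_p\ge0$ and $\|w-w^p\|^2\le\alpha_p\Delta_p$.*

See Appendix A.1 for the proof.

Define

$$\sigma=E_x\sqrt{\operatorname{Var}_T f(x)}.$$

This is the standard deviation of the decision value over training sets, averaged over test points. It is at most any uniform bound on $|f|$.

**Theorem 1** *For every distribution with $En^*\le\nu$,*

$$ER\le EH\le Eh_l+3\Big(\frac{\kappa\sigma^2\nu}{l}\Big)^{1/3}+\frac\kappa2\Big(\frac\nu l\Big)^{1/2}+\frac{2\sigma}{\sqrt l}.$$

See Appendix A.2 for the proof.

The diameter enters only the remainder, and there is no separate charge for bounded support vectors or empty spans. Restoring the box constraints can only increase the spans, so the theorem covers that definition too.

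### 4.2 The cube root is optimal

Let $\mathcal P(l,\nu,s)$ be the class of distributions with $\|x\|\le1$, $C\le1$, $En^*\le\nu$ and $\sigma\le s$.

**Theorem 2** *There are absolute constants $c>0$ and $l_0$ such that, whenever $l\ge l_0$, $4\le\nu\le l$ and $(\nu/l)^{1/4}\le s\le1$,*

$$c\Big(\frac{s^2\nu}{l}\Big)^{1/3}\le\sup_{P\in\mathcal P(l,\nu,s)}\big(EH-Eh_l\big)\le8\Big(\frac{s^2\nu}{l}\Big)^{1/3}.$$

*The lower bound is attained with all weights equal to one. For $\nu=4$ it is attained in $\mathbb R^2$.*

See Appendix A.4 for the proof.

The construction uses a *ladder* of instances that have almost no effect on the classifier. For each likely value of a certain count in the training set, one rung lies exactly on the margin. That rung is in-bound, so the span-rule treats a whole direction as fixed. Removing a counted instance moves the classifier along this direction, and the next rung takes over.

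### 4.3 Classification error with a safety margin

The example for Theorem 2 uses large slack variables. The same exponent appears for the classification error in an example whose decision values are bounded, except on an event of negligible probability.

**Theorem 3** *There are absolute constants $c>0$ and $l_0$ such that, whenever $l\ge l_0$ and $4\le\nu\le l$, some $P\in\mathcal P(l,\nu,1)$ with all weights equal to one satisfies both*

$$ER-Et_l(1/4)\ge c\,(\nu/l)^{1/3}\qquad\text{and}\qquad Eh_l-EH\ge c.$$

See Appendix A.5 for the proof.

The second inequality explains why Theorem 1 is one-sided. The rule can be pessimistic by a constant even when $En^*\le4$.

## 5 Hyperparameter Selection with the Span-Rule

Sarafis et al. (2018, Section 5) select the candidate model with the smallest $t_l$. This can fail with two candidates.

**Theorem 4** *For every sufficiently large integer $l$ there is a distribution of $(x,y)$, with $x$ in the unit ball of $\mathbb R^{l^2+1}$, for which the following hold with probability $1-o(1)$.*

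1. *With all $C_i=1$, we have $n^*=3$, $t_l=0$ and $R\ge1-O(l^{-1/10})$.*
2. *With all $C_i=1/2$, we have $n^*=2$, $t_l>0$ and $R=l^{-9/10}$.*

*The same holds for training sets of fixed size $l$.*

See Appendix A.6 for the proof.

The span-rule therefore selects the model that is almost always wrong. By (5), the expected leave-one-out errors of the two models tend to one and zero, so the failure comes from the approximation.

With equal weights, the existence condition in Lemma 1 of Sarafis et al. holds for every in-bound support vector (Vapnik and Chapelle, 2000). Checking that condition thus cannot certify the rule.

## 6 Conclusions

Having few in-bound support vectors limits the optimism of the span-rule for the hinge loss, at the exact rate $(\nu/l)^{1/3}$ when $\kappa$ and $\sigma$ are bounded. It does not make the pessimism vanish, and it gives no guarantee for the unmodified error count.

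The examples depend on $l$ and are finely tuned. They limit distribution-free theorems and do not conflict with good performance on benchmarks. Our lower bounds on optimism concern spans without box constraints. We have not proved an upper bound matching the first inequality of Theorem 3, or a version of Theorem 1 for a fixed sample size.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\alpha'$ be a dual solution for $T\setminus p$, extended by $\alpha_p'=0$, and put $m_i'=y_if^p(x_i)$. By (1),

$$\|w-w^p\|^2=\sum_i(\alpha_i-\alpha_i')(m_i-m_i').$$

Consider $i\ne p$. If $m_i>m_i'$, then $m_i>1$ or $m_i'<1$, so (2) gives $\alpha_i\le\alpha_i'$. The case $m_i<m_i'$ is symmetric. These terms are therefore nonpositive, and $\|w-w^p\|^2\le\alpha_p\Delta_p$. This also gives $\Delta_p\ge0$ when $\alpha_p>0$.

If $\alpha_p=0$, then $w=w^p$ and $\alpha$ is dual optimal for both problems. The optimal thresholds for $T$ are those optimal thresholds for $T\setminus p$ that give instance $p$ a margin of at least one. If $m_p^-\ge1$, our convention gives $b=b^p$ and $\Delta_p=0$. Otherwise $m_p^-<1\le m_p$. ∎

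### A.2 Proof of Theorem 1

All expectations below are finite by (3). Put $\tilde x=x-Ex$, so that $\|\tilde x\|\le D$ and $E\|\tilde x\|^2\le D^2/4$. Fix $\tau>0$. Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $\Sigma=E\tilde x\tilde x^\top$ for its eigenvalues $\lambda_j>\tau$, and let $Q$ project onto their orthogonal complement. Define

$$c_p=Q\tilde x_p,\qquad g(x)=f(x)-w\cdot Q\tilde x,$$

and define $g^p$ from $f^p$ in the same way.

*Step 1: one instance.* By Lemma 1,

$$2y_p(w-w^p)\cdot c_p\le2\sqrt{\alpha_p\Delta_p}\,\|c_p\|\le\Delta_p+\alpha_p\|c_p\|^2.$$

The left side equals $2\Delta_p-2y_p(g-g^p)(x_p)$. Hence

$$\Delta_p\le\alpha_p\|c_p\|^2+2y_p(g-g^p)(x_p). \tag{6}$$

*Step 2: the threshold and the large eigenvalues.* The functions $1$ and $\varphi_j(x)=v_j\cdot\tilde x/\sqrt{\lambda_j}$ are orthonormal in $L^2(P)$. They are orthogonal to $w\cdot Q\tilde x$, and $g$ is a linear combination of them. Therefore

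$$g(x')=E_x\big[f(x)k(x,x')\big],\qquad k(x,x')=1+\sum_j\varphi_j(x)\varphi_j(x').$$

For fixed $x$, the variable

$$Z(x)=\sum_py_pk(x,x_p)-l\,E_{\zeta'}\big[y'k(x,x')\big]$$

has mean zero and variance $l\,k(x,x)\le l(1+D^2/\tau)$. Apply (4) to the terms containing $g^p$, and then Cauchy–Schwarz for each $x$:

$$E\sum_py_p(g-g^p)(x_p)=E_xE_T\big[f(x)Z(x)\big]\le\sigma\sqrt l\,\big(1+D/\sqrt\tau\big). \tag{7}$$

*Step 3: the small eigenvalues.* Let $\Pi$ project onto the linear hull of the vectors $c_i$ with $i$ in-bound. Its rank is at most $n^*$. Applying $Q$ to the difference between $x_p$ and an affine combination of in-bound support vectors shows that

$$S_p^2\ge\|c_p\|^2-\|\Pi c_p\|^2.$$

This also holds when $S_p=D$ by convention. Put $A=\sum_pc_pc_p^\top$. Then

$$EA=lQ\Sigma Q\preceq l\tau I,\qquad E\|A-EA\|_F^2=lE\|Q\tilde x\|^4\le lD^4/4.$$

Since $\operatorname{tr}(\Pi A)\le l\tau n^*+\sqrt{n^*}\,\|A-EA\|_F$, we obtain

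$$E\sum_p\alpha_p\big(\|c_p\|^2-S_p^2\big)\le\bar C\,E\operatorname{tr}(\Pi A)\le\bar Cl\tau\nu+\frac\kappa2\sqrt{l\nu}. \tag{8}$$

Lemma 1 gives $(1-m_p^-)_+\le\xi_p+\Delta_p$. Combining (5)–(8),

$$EH-Eh_l\le\frac{2\sigma D}{\sqrt{l\tau}}+\bar C\tau\nu+\frac\kappa2\sqrt{\frac\nu l}+\frac{2\sigma}{\sqrt l}.$$

The infimum over $\tau$ of the first two terms is $3(\kappa\sigma^2\nu/l)^{1/3}$. Finally, $R\le H$. ∎

### A.3 Building blocks for the examples

From now on $l$ is large, all weights equal $C\in\{1/2,1\}$, and all asymptotic estimates are uniform in $\nu$ and $s$. The letter $c$ denotes positive absolute constants.

**Anchors.** A *type* is a triple $(a,z,y)$ with $a\in\mathbb R$ and $z\in\mathbb R^d$. Given $W>0$, it represents the instance with label $y$ and feature vector

$$x=y\,\big(a/\sqrt W,\;z\big).$$

We specify a distribution by a finite list of types and their *mean counts*, that is, $l$ times their probabilities. The two *anchors* are the types $(1,0,\pm1)$.

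The *reduced problem* minimizes $\frac12\|v\|^2+C\sum_i(1-a_i-v\cdot z_i)_+$, with the sum over the non-anchor instances. Its optimality conditions are $v=\sum_i\alpha_iz_i$ and (2), with $m_i=a_i+v\cdot z_i$.

**Lemma 2** *Fix the list of types. For all $W$ outside a countable set, the following holds for every training set. Let $(v,\alpha)$ solve the reduced problem, and suppose that*

- *the vectors $z$ of the non-anchor types present with margin one are linearly independent;*
- *$|\sum_i\alpha_ia_i|+|\sum_i\alpha_iy_i|<W$;*
- *each anchor occurs at least $W/C$ times.*

*Then $w=(\sqrt W,v)$ and $b=0$. Every dual solution gives each non-anchor type the same total multiplier as $\alpha$, and has an in-bound copy of each anchor. For a non-anchor $p$, $S_p$ is the distance from $z_p$ to the linear hull of the other in-bound $z_i$. The anchors contribute at most $8C/W$ to $\sum_p\alpha_pS_p^2$.*

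*Proof.* Give the anchors the total multipliers

$$A_\pm=\tfrac12\Big(W-\sum_i\alpha_ia_i\mp\sum_i\alpha_iy_i\Big)\in(0,W),$$

spread evenly over their copies. Then (1) and (2) hold for the stated $(w,b)$. The vector $w$ is unique by strict convexity, and $b$ is unique because the anchors are in-bound.

In any dual solution, (2) fixes the multipliers off the margin. Linear independence fixes the totals of the other non-anchor types, and (1) then fixes $A_\pm$. The reduced problem does not involve $W$, and there are countably many training sets. Excluding countably many $W$ therefore ensures that $A_\pm$ are never multiples of $C$. Each anchor then has an in-bound copy.

The affine hull of the anchors is the first coordinate axis, which gives the formula for $S_p$. An anchor has span zero unless it is the only in-bound copy of its type, in which case $S_p^2\le4/W$. ∎

We always choose $W$ outside the exceptional sets for both values of $C$.

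**Ladders.** Fix a unit vector $e$ and write $u=v\cdot e$. The type with *strength* $\rho\neq0$ and *kink* $\theta$ along $e$ is $(1-\rho\theta,\ \rho e,\ +1)$. Its margin is $1+\rho(u-\theta)$. If $\rho>0$, it is bounded when $u<\theta$ and has multiplier zero when $u>\theta$. If $\rho<0$, the two cases are exchanged. We call $\alpha_iz_i\cdot e$ the *force* of instance $i$. Optimality requires the forces to sum to $u$.

A ladder with step $q\ge1/(2l)$ has one *rung* for each integer $j\in[j_0,j_1]$, with strength and kink

$$\rho_j=l^{-2(j-j_0+1)},\qquad\theta_j=jq+\rho_j/2.$$

The kinks are strictly increasing.

**Lemma 3** *Let $C=1$ and $N\le2l$, and suppose that rung $n$ occurs. At $u=\theta_n$, the rungs have multipliers satisfying (2) whose total force is $\rho_n/2$, with the total multiplier of rung $n$ in $[1/4,1/2]$. This remains true if bounded instances of strength $\rho_{j_1+1}$ are included in the total force.*

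*Proof.* The rungs below $n$ have multiplier zero. The rungs above $n$ and the additional instances exert a force between $0$ and $2l\cdot l^{-2}\rho_n\le\rho_n/4$. Rung $n$ has margin one and supplies the remainder. ∎

Thus, if the other instances exert force $nq$, the forces balance at $u=\theta_n$ with rung $n$ in-bound.

**Cells.** In A.4 and A.5 we take $C=1$, and every non-anchor type lies along one of the $d$ coordinate vectors. The types along one vector form a *cell*, and the reduced problem separates over cells. Both constructions have these properties:

- The kinks in a cell are distinct and lie in $[-\Theta,\Theta]$, and all $|\rho|\le1$.
- The mean number of non-anchors is at most $B$, where $c\sqrt l\le B\le l/50$ and $2B\max(1+|a|)<l/5$.

The anchors share the remaining mass equally, and $W\in[l/5,l/4]$.

Consider the event that $N\le2l$, there are at most $2B$ non-anchors, and each anchor occurs at least $l/3$ times. On this event Lemma 2 applies to $T$ and to every $T\setminus p$, because each cell has at most one type on the margin. The complement has probability at most $e^{-c\sqrt l}$. By (3), its contribution to every expectation below is smaller than any power of $1/l$, so we work on the event.

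In each cell $|u|\le\Theta$. Indeed, if $u>\Theta$, all types of positive strength have multiplier zero, which forces $u\le0$. The other side is symmetric. Each non-anchor margin is therefore within $\Theta$ of the constant $a$, and the anchors have margin one. Hence

$$En^*\le d+3,\qquad\sigma\le B\Theta/l+o(1/l). \tag{9}$$

### A.4 Proof of Theorem 2

*Upper bound.* Apply Theorem 1 with $\kappa\le4$. The assumptions give $2s/\sqrt l\le\sqrt{\nu/l}\le(s^2\nu/l)^{1/3}$, and $3\cdot4^{1/3}+2+1<8$.

*Construction.* Put

$$d=\lceil\nu/10^6\rceil,\qquad J=\big\lfloor(sl/(100d))^{1/3}\big\rfloor,\qquad M=J^2/400.$$

Since $sl\ge\max(\nu,l^{3/4})$, we have $J\ge12$. The cell along a coordinate vector $e$ contains:

- two *main* types $(-J,\ \pm e/2,\ +1)$, each with mean count $M$;
- a ladder with step $1/2$ on $[-J,J]$, each rung having mean count $5$.

The main types have kinks $\pm2(J+1)$, so $\Theta=2(J+1)$. A cell has mean count at most $J^2$, so we take

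$$B=dJ^2\ge c\,l\,(s^2\nu/l)^{1/3}\ge c\sqrt l.$$

Also $2B(J+1)\le sl/25$, so the cell conditions hold. By (9), $En^*\le\nu$ and $\sigma\le s$. Finally, $\|x\|^2\le5J^2/l+1/4\le1$.

*The bias.* By (5), $l(EH-Eh_l)=E\sum_p\Gamma_p$, where

$$\Gamma_p=(1-m_p^-)_+-\xi_p-\alpha_pS_p^2.$$

Lemma 1 gives $\Gamma_p\ge-\alpha_pS_p^2$. By Lemma 2, anchors and rungs together contribute at least $-O(1/l)$, and each main instance contributes at least $-1/4$.

Fix a main instance $p$. Let $n$ be the number of main instances in its cell with sign $+$, minus the number with sign $-$. Let $n'=n\mp1$ be the same difference without $p$. Call $p$ *good* if $|n'|<J/2$ and both rungs $n$ and $n'$ occur.

For good $p$, Lemma 3 gives $u=\theta_n$ on $T$ and $u=\theta_{n'}$ on $T\setminus p$. All main instances of the cell have margin below one at both values. Rung $n$ is in-bound, so $S_p=0$ and

$$\Gamma_p=\tfrac12|\theta_n-\theta_{n'}|\ge1/5.$$

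By (4) and Chebyshev's inequality, the expected number of main instances that are not good is at most

$$2dM\big(8M/J^2+2e^{-5}\big)<0.04\cdot2dM.$$

Consequently

$$l(EH-Eh_l)\ge2dM\Big(\frac{0.96}5-\frac{0.04}4\Big)-o(1)\ge\frac B{1200}.$$

This is the required bound. For $\nu=4$ we have $d=1$, so the example lies in $\mathbb R^2$. ∎

### A.5 Proof of Theorem 3

*Construction.* Let $M_0$ be a large absolute constant, and put

$$M=M_0(l/\nu)^{2/3},\qquad d=\lfloor l/(200M)\rfloor,\qquad K=\lceil l^4\rceil,\qquad\eta_j=l^{-2j}.$$

In this proof, strengths, kinks and $u$ are measured in units of $\sqrt{2/3}$. The balance equation remains $u=\sum_i\alpha_i\rho_i$, and a margin becomes $1+\frac23\rho(u-\theta)$. Each cell has the following types.

| Type | Strength | Kink | Mean count |
|---|---|---|---|
| floor, $1\le j\le K$ | $1-\eta_j$ | $-2-\eta_j/2$ | $M/K$ each |
| rung | $\eta_{K+1}$ | $-1+\eta_{K+1}/4$ | $M$ |
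| main, $K+2\le j\le2K+1$ | $1-\eta_j$ | $-\eta_j/2$ | $M/K$ each |
| opposing | $-1$ | $-4$ | $M$ |

Here $|a|\le3$ and $\|x\|\le1$. The cell conditions hold with $B=4dM\in[l/100,l/50]$ and $\Theta=4$. Thus $\sigma\le1$ by (9).

*The solution in a cell.* Let $n_{\rm m}$, $n_{\rm f}$ and $n_{\rm o}$ count its main, floor and opposing instances, and put $n=n_{\rm m}-n_{\rm o}$. Call the cell *regular* if no main or floor type occurs twice, the rung occurs, $n_{\rm o}\ge1$, and $n+n_{\rm f}\ge-2$.

A sum of at most $2l$ numbers $\eta_i$ with $i>j$ is at most $\eta_j/8$. Using this, we solve a regular cell. The opposing instances are bounded in every case, and multipliers not mentioned are zero.

1. *Case $n\ge0$.* Give multiplier one to the $n_{\rm o}$ main instances with the smallest $\eta_j$. If $\eta$ is the largest of these values, then $-\frac98\eta\le u\le-\eta$. So $u$ is below the kinks of the chosen instances and above all other kinks present, as (2) requires.

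2. *Case $n=-1$.* Give multiplier one to all main instances. Give the rung the total multiplier $\frac14+\sum_{\rm main}\eta_j/\eta_{K+1}\in[\frac14,\frac38]$. Then $u$ equals its kink, and it is in-bound.

3. *Case $n\le-2$.* Give multiplier one to all main instances, all copies of the rung, and the $-n-2$ floor instances with the smallest $\eta_j$. If $n=-2$, then $0<u+2=o(1)$. Otherwise $-\frac98\eta\le u+2\le-\frac78\eta$, where $\eta$ is the largest chosen floor value. Again (2) holds.

In the three cases, $u$ equals $0$, $-1$ and $-2$, up to $o(1)$. The main margins are correspondingly $1$, $1/3$ and $-1/3$, up to $o(1)$. Only the second case has an in-bound instance.

*Probability estimates.* A cell is irregular with probability at most $M^2/K+3e^{-cM}\le2M^{-2}$. By Cauchy–Schwarz, the expected number of instances in irregular cells is $O(d)$. For each fixed integer $j$, the local limit theorem gives $\Pr(n=j)\sim(4\pi M)^{-1/2}$ as $M\to\infty$. For large $M_0$ it follows that

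$$En^*\le3+d/\sqrt M\le3+\nu/200\le\nu.$$

*First inequality.* Every instance has $\alpha_pS_p^2\le2/3$. In a regular cell, each instance falls into one of three groups:

- It has margin at least $1-o(1)$, and $t_l(1/4)$ does not count it. The same holds for anchors.
- It has negative margin. It is counted, and by Lemma 1 it is a leave-one-out error.
- It is a main instance in case 2. Then $S_p=0$ and $\hat m_p=1/3+o(1)$, so it is not counted.

Removing an instance of the last group leaves a regular cell in case 3. Each such instance is therefore a leave-one-out error that the rule misses. By (4), $E[n_{\rm m}\mathbf 1\{n=-1\}]=M\Pr(n=-2)$. Using (5),

$$l\big(ER-Et_l(1/4)\big)\ge dM\Pr(n=-2)-O(d)\ge c\,d\sqrt M\ge c\,l\,(\nu/l)^{1/3}.$$

*Second inequality.* Call a non-anchor $p$ *exceptional* if its cell is irregular with or without $p$, or has $|n|\le3$ without $p$. By (4) and the estimates above, the expected number of exceptional instances is $O(d\sqrt M)$. Each has $\Delta_p=O(1)$.

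For every other non-anchor, removal keeps the cell in case 1 or keeps it in case 3, so $\Delta_p=o(1)$. The opposing instances among them have $\alpha_pS_p^2=2/3$. Anchors have $\Delta_p=0$. Therefore

$$l(Eh_l-EH)\ge E\sum_p(\alpha_pS_p^2-\Delta_p)\ge\tfrac23dM-O(d\sqrt M)-o(l)\ge cl.\qquad∎$$

### A.6 Proof of Theorem 4

*Construction.* Put $d=l^2$ and $J=\lceil l^{0.6}\rceil$. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $e=(1,\dots,1)/l$, a unit vector. Choose $W\in[l^{0.8},2l^{0.8}]$. The distribution consists of:

- the two anchors, each with mean count $l^{0.9}$;
- a ladder along $e$ with step $1/(2l)$ on $[j_0,j_0+2J]$, each rung having mean count $l^{0.1}$;
- a *decoy* $(-\frac38\rho_*,\ \rho_*e,\ +1)$ with $\rho_*=\rho_{j_0+2J+1}$ and mean count $l^{0.1}$;
- the *main* types $(-l^{-4},\ e_i/2,\ y)$, for $1\le i\le d$ and $y=\pm1$, which share the remaining mean count $\mu=l-O(l^{0.9})$ equally.

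The value of $\mu$ does not depend on $j_0$, and we set $j_0=\lfloor\mu\rfloor-J$. All feature vectors lie in the unit ball.

Let $n$ be the number of main instances, and $N_i$ the number with index $i$. With probability $1-o(1)$, for either Poisson or fixed sample size:

- $N\le2l$, $j_0<n\le j_0+2J$, and the main labels have a sum of absolute value at most $l^{3/4}$;
- each anchor occurs at least $l^{0.9}/2$ times;
- every rung and the decoy occur, at most $l^{3/4}$ times in total;
- every $N_i\le3$.

The counts and the label sum are controlled by Chebyshev's inequality. Some rung or the decoy is missing with probability at most $(2J+2)e^{-l^{0.1}}$. Some $N_i$ exceeds three with probability at most $d\,l^{-4}$. We work on the event just described.

Give all main instances and decoys multiplier $C$, and let $F\in[0,2/l]$ be the total force of the rungs and decoys. Then $u=Cn/(2l)+F$. A main type with index $i$, whether or not it occurs, has margin

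$$-l^{-4}+\frac{CN_i}4+\frac F{2l}<1. \tag{10}$$

The decoy has margin $\rho_*(u-3/8)<1$. These multipliers thus satisfy (2). Moreover $|\sum_i\alpha_ia_i|+|\sum_i\alpha_iy_i|\le5l^{3/4}<W$, and each anchor occurs more than $2W$ times. At most one rung has margin one, so Lemma 2 applies once the rung multipliers are chosen to satisfy (2).

*The case $C=1$.* Lemma 3 gives $u=\theta_n=1/2+o(1)$ and $F=\rho_n/2\le l^{-4}/2$. The in-bound types are rung $n$ and the two anchors.

By (10), every main type with $N_i=0$ is misclassified. Hence

$$R\ge\frac\mu l\Big(1-\frac nd\Big)=1-O(l^{-0.1}).$$

A main training instance has span equal to the distance from $e_i/2$ to the line through $e$. Thus $S_p^2=(1-l^{-2})/4$, and

$$\hat m_p\ge-l^{-4}+\frac14-\frac{1-l^{-2}}4>0.$$

A decoy has positive margin and span zero. Rungs and anchors have $\hat m_p=1-o(1)$. Therefore $t_l=0$.

*The case $C=1/2$.* Give every rung multiplier $1/2$. Then $u=1/4+o(1)$ is below all their kinks, so (2) holds and only the anchors are in-bound. Since rung $j_0$ occurs, $F\ge l^{-2}/2$. By (10), every main type has margin at least $l^{-3}/4-l^{-4}>0$.

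Rungs and anchors are also classified correctly, while the decoy has negative margin. Thus $R=l^{-0.9}$. The decoy occurs in the training set and has $\hat m_p\le m_p<0$, so $t_l>0$. ∎
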